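\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},noitemsep}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Pst}{\Pi^c_{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\supp}{supp}
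\DeclareMathOperator{\diag}{diag}
\let\div\relax
\DeclareMathOperator{\div}{div}

\begin{document}

\title{Ergodic robust growth with stochastic factors and exactly prescribed covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the ergodic robust growth problem of Itkin, Koch, Larsson \& Teichmann without modifying the covariance matrix, and without their recurrence, finite Fisher information and Poincar\'e-type hypotheses. Prices and factors take values in arbitrary connected open sets. The covariance and the invariant density are locally Lipschitz and nondegenerate, and satisfy a smoothness condition that is local in the price variable. We show that the robust growth rate, finite or not, is the supremum of the rates guaranteed by functionally generated portfolios, and that a strategy using only prices attains it. When the rate is finite we construct a stationary ergodic worst-case model with exactly the prescribed joint covariance of prices and factors. In that case we also give a necessary and sufficient condition for a single portfolio with a $C^2$ generating function to be optimal. This condition can fail under the hypotheses of the earlier work, which corrects one assertion made there. In general the rate is not determined by the averaged covariance. For smooth inputs without a factor, it follows that the admissible class of Kardaras \& Robertson is never empty and that their Donsker--Varadhan formula needs no integrability or non-explosion hypothesis.
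\end{abstract}

\section{Introduction}

This paper concerns an investor who knows the volatility and the long-run distribution of a market, but not its drift. Prices $X$ take values in an open set $E\subset\R^d$, and a non-traded factor $Y$ takes values in an open set $D\subset\R^m$. The inputs are the instantaneous covariance $c_X(x,y)$ of $X$ and the invariant density $p(x,y)$ of $(X,Y)$. The object of interest is
\[
\lambda_\Pi=\sup_{\theta\in\Theta}\inf_{\P\in\Pi}g(\theta;\P),
\]
where $g(\theta;\P)$ is the growth rate of the strategy $\theta$ under the law $\P$. The natural choice of $\Pi$ is the class $\Pi_0$ of all laws that match the two inputs. The problem comes from Stochastic Portfolio Theory, where Fernholz \cite[Problems~3.1.7 \& 3.1.8]{F} asked for a theory of portfolio optimization based on observable quantities.

Kardaras \& Robertson \cite{KR} treated the case without a factor. They identified the robust growth rate with a Donsker--Varadhan rate function, assuming two global integrability conditions and non-explosion of an associated reversible diffusion. When that diffusion explodes, they left open whether admissible models exist at all \cite[Remark~1.5]{KR}. For $d=1$, under their integrability conditions, they showed that either there are none or the rate is infinite \cite[Proposition~1.9]{KR}.

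Itkin, Koch, Larsson \& Teichmann \cite{IKLT} introduced the factor. Their main result, \cite[Theorem~5.1]{IKLT}, expresses the robust growth rate through the averaged covariance
\[
A(x)=\int_D c_X(x,y)p(x,y)\,dy.
\]
It applies to enlarged classes $\Pi_K$, in which $c_X$ may be modified for $x$ outside a compact set $K$. It requires a bounded convex $D$, a concavity condition leading to a weighted Poincar\'e inequality, finite Fisher information, recurrence, and two further integrability conditions. The class $\Pi_0$ itself is covered only if, in addition, $A^{-1}\div A$ is a gradient and one more integral is finite \cite[Corollary~5.6]{IKLT}. The version with a prescribed joint covariance $c$ of $(X,Y)$, \cite[Theorem~5.9]{IKLT}, also uses modifications. More recently, Binkert, Itkin, Mangers Bastian \& Teichmann \cite{BIMT} studied a different problem in which the drift of $Y$ is prescribed too. They allow unbounded $D$ and need no modifications, but keep recurrence and global integrability hypotheses. Long-only constraints are studied in \cite{IL} under the hypotheses of \cite{KR}.

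We remove both the modifications and the global hypotheses. Let $E$ and $D$ be connected, let $c$ and $p$ be locally Lipschitz and nondegenerate, and impose the smoothness in $x$ of Assumption~\ref{ass:reg}. Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro}
\lambda_{\Pi_0}=\sup_\phi\left(-\frac12\int_{E\times D}\frac{\Tr(c_X(x,y)\nabla^2e^{\phi(x)})}{e^{\phi(x)}}\,p(x,y)\,dx\,dy\right)\in[0,\infty],
\end{equation}
where $\phi$ ranges over the functions in $C^2(E)$ for which the integrand has integrable positive part. A strategy that uses only $X$ attains this value. The value does not improve if the investor also knows that $(X,Y)$ is stationary and ergodic with joint covariance exactly $c$. When the value is finite, this small class contains a worst-case model.

Formula \eqref{eq:intro} reduces to that of \cite{IKLT} under the hypotheses made there (Corollary~\ref{cor:rec}). It also settles the question of \cite{KR} in every dimension (Corollary~\ref{cor:KR}). Two new phenomena appear. First, inputs with the same $A$ and $p$ can have finite and infinite value respectively, and modifications of $c_X$ can change the value (Section~\ref{ex:A}). Second, the functionally generated portfolio proposed in \cite{IKLT} need not be optimal. We determine exactly when it is. Section~\ref{ex:fail} gives inputs that satisfy all hypotheses of \cite[Theorem~5.1]{IKLT} and for which this portfolio has robust growth rate $-\infty$. The value stated in that theorem is correct, and a mixture of functionally generated portfolios attains it.

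The proof follows the two-step scheme of \cite{KR,IKLT}: a lower bound from functionally generated portfolios, and an upper bound from a worst-case model. From \cite{IKLT} we also take the idea of using the drift of $Y$ to absorb the error in the Fokker--Planck equation. There are two new ingredients. A duality argument shows that finiteness of \eqref{eq:intro} by itself yields compactly supported approximate solutions of the averaged Fokker--Planck equation. We then glue these into an exact stationary model by adding one hidden real-valued factor. The mixture of portfolios is in the spirit of Cover \cite{C}. Other classical tools are credited where they are used.

Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:heur} explains the ideas, and Section~\ref{sec:ass} states the regularity assumption. The results are in Section~\ref{sec:results}, followed by a discussion in Section~\ref{sec:disc} and examples in Section~\ref{sec:ex}. Appendix~\ref{app:diff} constructs stationary diffusions, Appendix~\ref{app:an} records two analytic lemmas, and Appendix~\ref{app:proofs} contains the remaining proofs.

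\section{Setup}\label{sec:setup}

Let $d,m\ge1$, let $E\subset\R^d$ and $D\subset\R^m$ be nonempty connected open sets, and put $F=E\times D$. Points of $F$ are written $z=(x,y)$. Divergences of matrices are taken row by row. Integrals with no indicated measure are Lebesgue integrals. The inputs are locally Lipschitz functions
\[
c=\begin{bmatrix}c_X&c_{XY}\\c_{XY}^\top&c_Y\end{bmatrix}:F\to\mathbb S^{d+m}_{++},\qquad p:F\to(0,\infty),\qquad \int_Fp=1,
\]
where $\mathbb S^n_{++}$ is the set of symmetric positive definite $n\times n$ matrices. These hypotheses are in force throughout. If only $c_X$ is given, take $c=\diag(c_X,I_m)$. We write
\[
d\mu=p\,dz,\qquad a=c_Xp,\qquad A(x)=\int_Da(x,y)\,dy.
\]
For vector fields on $E$ we put $(\Psi,\Phi)_A=\int_E\Psi^\top A\Phi$, with associated norm $\|\cdot\|_A$.

Let $Z=(X,Y)$ be the coordinate process on $\Omega=C([0,\infty);F)$, with its right-continuous natural filtration. A strategy is a predictable $\R^d$-valued process $\theta$. If $X$ is a $\P$-semimartingale and $\theta$ is $X$-integrable, the wealth process is the stochastic exponential $V^\theta=\mathcal E(\int_0^\cdot\theta_t^\top dX_t)$. Its growth rate is
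\[
g(\theta;\P)=\sup\Big\{\gamma\in\R:\lim_{T\to\infty}\P(T^{-1}\log V_T^\theta\ge\gamma)=1\Big\},\qquad\sup\emptyset=-\infty.
\]
In the definition of $\lambda_\Pi$, the set $\Theta$ consists of the strategies that are $X$-integrable under all $\P\in\Pi$.

\begin{defn}[The classes of \cite{IKLT}]\label{def:classes}
A law $\P$ on $\Omega$ belongs to $\Pi_0$ if
\begin{enumerate}
\item $X$ is a semimartingale with $\langle X\rangle=\int_0^\cdot c_X(Z_t)\,dt$;
\item $T^{-1}\int_0^Th(Z_t)\,dt\to\int_Fh\,d\mu$ a.s.\ for each locally bounded $h\in L^1(\mu)$;
\item the laws of $X_t$, $t\ge0$, are tight in $E$.
\end{enumerate}
For a compact, possibly empty, set $K\subset E$, a \emph{$K$-modification} of $c_X$ is a locally Lipschitz $\tilde c_X:F\to\mathbb S^d_{++}$ with $\tilde c_X=c_X$ on $K\times D$ and $\int_D\tilde c_Xp\,dy=A$. The class $\Pi_K$ is obtained by allowing any $K$-modification in (i).
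\end{defn}

\begin{defn}[Stationary class]
A law $\P$ on $\Omega$ belongs to $\Pst$ if $Z$ is a stationary ergodic process with marginal law $\mu$, and a semimartingale with $\langle Z\rangle=\int_0^\cdot c(Z_t)\,dt$.
\end{defn}

Birkhoff's theorem gives $\Pst\subset\Pi_0\subset\Pi_K\subset\Pi_\emptyset$.

We will use the following standard fact. Suppose that under $\P\in\Pi_0$ the drift of $X$ is $(c_X\alpha)(Z_t)$, where $\alpha$ is locally bounded and $\int_F\alpha^\top a\alpha<\infty$. Then every $X$-integrable $\theta$ satisfies
\begin{equation}\label{eq:num}
g(\theta;\P)\le g(\alpha(Z);\P)=\frac12\int_F\alpha^\top a\,\alpha.
\end{equation}
Indeed, $V^\theta/V^{\alpha(Z)}$ is a positive local martingale and so has bounded paths. Moreover $\log V^{\alpha(Z)}=N+\frac12\langle N\rangle$ for a continuous local martingale $N$ with $\langle N\rangle_T/T\to\int_F\alpha^\top a\alpha$, and hence $N_T/T\to0$ a.s.

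\section{Heuristic argument}\label{sec:heur}

For $\phi\in C^2(E)$ let $\theta^\phi=\nabla\phi(X)$ be the functionally generated portfolio and $V^\phi$ its wealth. Define a function on $F$ by
\[
\Gamma\phi=\frac{\Tr(c_X\nabla^2e^\phi)}{2e^\phi}=\frac12\Tr(c_X\nabla^2\phi)+\frac12\nabla\phi^\top c_X\nabla\phi.
\]
Under any $\P\in\Pi_0$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\log V^\phi_T=\phi(X_T)-\phi(X_0)-\int_0^T\Gamma\phi(Z_t)\,dt.
\end{equation}
This leads to the definitions
\begin{equation}\label{eq:lambda}
\Dcal=\{\phi\in C^2(E):(\Gamma\phi)^+\in L^1(\mu)\},\qquad\lambda=\sup_{\phi\in\Dcal}\Big(-\int_F\Gamma\phi\,d\mu\Big)\in[0,\infty].
\end{equation}
In contrast to \cite{IKLT}, integrability is imposed \emph{before} averaging over $y$. The rest of this section is motivation only.

By \eqref{eq:ito}, $\lambda$ is a lower bound for the robust growth rate. If $\lambda<\infty$, the gradients of a maximizing sequence converge to some $\nabla\hat\phi$. A matching upper bound requires an admissible model in which $X$ has drift $c_X\nabla\hat\phi$. Consider a localized density $\chi p$, where $\chi$ is a cutoff function on $F$. The terms of its stationary Fokker--Planck equation that involve only $x$-derivatives are
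\[
\tfrac12\div_x\div_x(\chi a)-\div_x(\chi a\nabla\hat\phi).
\]
All other terms are $y$-divergences, and the drift of $Y$ is free. So the only obstruction to stationarity is the integral of this expression over $y$.

This obstruction can be made small in $L^1(E)$. Otherwise a separating hyperplane would give a bounded function of $x$, from which one could build portfolios with arbitrarily large guaranteed growth. We may therefore take cutoffs $\chi_n\uparrow1$ with summable obstructions, and regard $(\chi_n-\chi_{n-1})p$ as the density in the $n$th of infinitely many regimes. The $n$th obstruction is then a flow of mass between regimes $n$ and $n+1$, and summability keeps mass from escaping to infinity. We implement the regimes through a real-valued diffusion $S$, which is forgotten at the end.

\section{Regularity assumptions}\label{sec:ass}

\begin{assum}[Smoothness in the price variable]\label{ass:reg}\leavevmode
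\begin{enumerate}
\item $a(\cdot,y)\in C^2(E)$ for each $y\in D$, and $\div_x\div_xa$ is locally bounded on $F$.
\item $A$ is finite and belongs to $C^{2,\gamma}_\loc(E)$ for some $\gamma\in(0,1)$.
\item The function $x\mapsto\int_D|\nabla_xa(x,y)|\,dy$ belongs to $L^2_\loc(E)$.
\end{enumerate}
\end{assum}

The assumption holds, for instance, if $a$ is smooth and its $x$-derivatives of orders $0$ to $3$ are dominated, locally uniformly in $x$, by an integrable function of $y$. It imposes nothing as $x$ approaches $\partial E$ or infinity, nothing on the shape of $D$, and nothing on $c_{XY}$ or $c_Y$.

Regularity as in (i) and (ii) is also used in the proofs in \cite[Appendix~C]{IKLT}. Condition (iii) is not among the hypotheses of \cite{IKLT}. For this reason Corollary~\ref{cor:rec}(b) below gives a separate argument for the value under those hypotheses, which does not use Assumption~\ref{ass:reg}.

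\section{Results}\label{sec:results}

\subsection{Main result}

Recall $\Dcal$ and $\lambda$ from \eqref{eq:lambda}.

\begin{thm}[Main result]\label{thm:main}
Let Assumption~\ref{ass:reg} hold. Then $\Pst$ is nonempty, and the following hold for every class $\Pi$ with $\Pst\subset\Pi\subset\Pi_0$.
\begin{enumerate}
\item $\displaystyle\lambda_\Pi=\min_{\P\in\Pi}\sup_{\theta\in\Theta}g(\theta;\P)=\lambda$.
\item There is a strategy $\theta^*$, depending only on the path of $X$, with $g(\theta^*;\P)\ge\lambda$ for all $\P\in\Pi_0$. It does not depend on $\Pi$, $c_{XY}$ or $c_Y$.
\end{enumerate}
Suppose in addition that $\lambda<\infty$. Let $\hat\phi$ be given by Proposition~\ref{prop:opt}, and set $\hat\theta=\nabla\hat\phi(X)$.
\begin{enumerate}[resume]
\item We have $\lambda=\frac12\int_E\nabla\hat\phi^\top A\nabla\hat\phi$. The minimum in {\rm(i)} is attained at a law $\widehat\P\in\Pst$ under which $\hat\theta$ is growth-optimal.
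\item If
\begin{equation}\label{eq:hess}
\int_F|\Tr(c_X\nabla^2\hat\phi)|\,p<\infty,
\end{equation}
then $g(\hat\theta;\P)=\lambda$ for all $\P\in\Pi_0$. If \eqref{eq:hess} fails, then $g(\hat\theta;\P)=-\infty$ for some $\P\in\Pst$, and no strategy $\theta^\phi$ with $\phi\in C^2(E)$ attains $\lambda_\Pi$.
\end{enumerate}
\end{thm}

The proof rests on four statements. The first gives the robust growth rate of every strategy $\theta^\phi$. It does not need Assumption~\ref{ass:reg}.

\begin{prop}[Functionally generated portfolios]\label{prop:fgp}
The class $\Pst$ is nonempty. If $\phi\in\Dcal$, then $g(\theta^\phi;\P)=-\int_F\Gamma\phi\,d\mu$ for all $\P\in\Pi_0$. If $\phi\in C^2(E)\setminus\Dcal$, then $g(\theta^\phi;\P)=-\infty$ for some $\P\in\Pst$.
\end{prop}

\begin{prop}[Limit of maximizing sequences]\label{prop:opt}
Let Assumption~\ref{ass:reg} hold and let $\lambda<\infty$. Then
\begin{equation}\label{eq:Dlin}
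\Dcal=\{\phi\in C^2(E):\Tr(c_X\nabla^2\phi)\in L^1(\mu),\ \|\nabla\phi\|_A<\infty\}.
\end{equation}
There is a function $\hat\phi\in C^{2,\gamma}_\loc(E)$, unique up to an additive constant, such that
\begin{equation}\label{eq:quad}
-\int_F\Gamma\phi\,d\mu=\lambda-\frac12\|\nabla\phi-\nabla\hat\phi\|_A^2\qquad\text{for all }\phi\in\Dcal.
\end{equation}
It satisfies $\lambda=\frac12\|\nabla\hat\phi\|_A^2$ and
\begin{equation}\label{eq:EL}
\div\big(A\nabla\hat\phi-\tfrac12\div A\big)=0\quad\text{in }E.
\end{equation}
\end{prop}

For a compact set $Q\subset F$ let $\Xcal_Q=\{\chi\in C_c^\infty(F):1_Q\le\chi\le1\}$. For $\chi\in C_c^\infty(F)$ define
\begin{equation}\label{eq:M}
M\chi=\tfrac12\div_x\div_x(\chi a)-\div_x(\chi a\nabla\hat\phi),\qquad\overline M\chi(x)=\int_DM\chi(x,y)\,dy.
\end{equation}
Both functions are bounded and compactly supported. The next lemma takes the place of the recurrence and integrability hypotheses of \cite{KR,IKLT}.

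\begin{lem}[Almost stationary cutoffs]\label{lem:cut}
Let Assumption~\ref{ass:reg} hold and let $\lambda<\infty$. Then for every compact $Q\subset F$,
\[
\inf_{\chi\in\Xcal_Q}\|\overline M\chi\|_{L^1(E)}=0.
\]
\end{lem}

\begin{thm}[Worst-case measure]\label{thm:worst}
Let Assumption~\ref{ass:reg} hold and let $\lambda<\infty$. There is a law $\widehat\P\in\Pst$ under which, for a $d$-dimensional Brownian motion $W$,
\begin{equation}\label{eq:worst}
dX_t=c_X(X_t,Y_t)\nabla\hat\phi(X_t)\,dt+c_X^{1/2}(X_t,Y_t)\,dW_t.
\end{equation}
\end{thm}

These statements are proved in Appendix~\ref{app:proofs}. We now deduce the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The class $\Pst$ is nonempty by Proposition~\ref{prop:fgp}. Take a maximizing sequence $(\phi_n)\subset\Dcal$ in \eqref{eq:lambda}. Lemma~\ref{lem:mix} provides weights $\pi_n>0$ and a strategy $\theta^*$, depending only on $X$, with $V^{\theta^*}=\sum_n\pi_nV^{\phi_n}$. By Proposition~\ref{prop:fgp}, $g(\theta^*;\P)\ge\sup_ng(\theta^{\phi_n};\P)=\lambda$ for all $\P\in\Pi_0$. This proves (ii), and also (i) if $\lambda=\infty$.

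If $\lambda<\infty$, then Theorem~\ref{thm:worst} and \eqref{eq:num} give
\[
\lambda\le\lambda_\Pi\le\inf_{\P\in\Pi}\sup_{\theta\in\Theta}g(\theta;\P)\le\sup_{\theta\in\Theta}g(\theta;\widehat\P)=g(\hat\theta;\widehat\P)=\tfrac12\|\nabla\hat\phi\|_A^2=\lambda.
\]
This proves (i) and (iii). By \eqref{eq:Dlin}, condition \eqref{eq:hess} is equivalent to $\hat\phi\in\Dcal$. By Proposition~\ref{prop:fgp} and \eqref{eq:quad}, a strategy $\theta^\phi$ with $\phi\in\Dcal$ has growth rate $\lambda-\frac12\|\nabla\phi-\nabla\hat\phi\|_A^2$ throughout $\Pi_0$. For $\phi\notin\Dcal$ it has growth rate $-\infty$ under some law in $\Pst$. This proves (iv).
\end{proof}

\subsection{The recurrent case and the case without a factor}

Under recurrence and finite Fisher information the value depends only on $A$, and it is the same for all classes up to $\Pi_\emptyset$. Put $\beta=\frac12\big(\div_xa+\div_y(c_{XY}p)\big)$.

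\begin{cor}[Recurrent case]\label{cor:rec}
Suppose that $A$ is locally bounded and that there are $\varphi_n\in C_c^\infty(E)$ with $0\le\varphi_n\le1$, $\varphi_n\to1$ pointwise and $\|\nabla\varphi_n\|_A\to0$. Suppose also that one of the following holds:
\begin{enumerate}[label={\rm(\alph*)}]
\item Assumption~\ref{ass:reg} is satisfied and $\int_E\div A^\top A^{-1}\div A<\infty$;
\item $\int_F\beta^\top a^{-1}\beta<\infty$, and there are $\psi_n\in C_c^\infty(D)$ with $0\le\psi_n\le1$, $\psi_n\to1$ pointwise and $\int_F\nabla\psi_n^\top c_Y\nabla\psi_n\,d\mu\to0$.
\end{enumerate}
Then $\ell=\frac12A^{-1}\div A$ satisfies $\|\ell\|_A<\infty$. Let $\bar\phi$ minimize $\|\ell-\nabla\phi\|_A$ over $\phi\in W^{1,2}_\loc(E)$. Then
\[
\lambda_\Pi=\lambda=\frac12\int_E\nabla\bar\phi^\top A\nabla\bar\phi\qquad\text{whenever }\Pst\subset\Pi\subset\Pi_\emptyset.
\]
One strategy $\theta^*$, depending only on $X$, satisfies $\liminf_{T\to\infty}T^{-1}\log V_T^{\theta^*}\ge\lambda$ a.s.\ under every $\P\in\Pi_\emptyset$. In case {\rm(a)}, $\nabla\hat\phi=\nabla\bar\phi$.
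\end{cor}

Local boundedness of $A$ is implicit in \cite{IKLT}. The other hypotheses of case (b) follow from items (iv) and (vi) of either \cite[Assumption~4.1]{IKLT} or \cite[Assumption~5.7]{IKLT}. The value formulas of \cite[Theorems~5.1 and 5.9]{IKLT} therefore hold without modifications, without the other four items, and without convexity or boundedness of $D$.

Next let $\bar c:E\to\mathbb S^d_{++}$ and a positive probability density $\bar p$ on $E$ be of class $C^{2,\gamma}_\loc$. Let $\overline\Pi$ be the class of \cite{KR}. It consists of the laws on $C([0,\infty);E)$ under which $X$ is a semimartingale with covariance $\bar c(X_t)$, the laws of $X_t$ are tight, and $T^{-1}\int_0^Th(X_t)\,dt\to\int_Eh\bar p$ a.s.\ for each Borel $h$ with $\int_Eh^+\bar p<\infty$.

\begin{cor}[No factor]\label{cor:KR}
The class $\overline\Pi$ is nonempty. Its robust growth rate is attained and equals
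\[
I=\sup\left\{-\int_E\frac{\Tr(\bar c\,\nabla^2u)}{2u}\,\bar p\ :\ 0<u\in C^2(E),\ \int_E\frac{(\Tr(\bar c\,\nabla^2u))^+}{u}\,\bar p<\infty\right\}.
\]
If the diffusion with generator $(2\bar p)^{-1}\div(\bar p\,\bar c\,\nabla\,\cdot\,)$ explodes, then $I=\infty$.
\end{cor}

\section{Discussion}\label{sec:disc}

\subsection{The role of the factor and of $K$-modifications}

The main qualitative finding of \cite{IKLT} holds for all inputs covered by Theorem~\ref{thm:main}. If the drift of $Y$ is unknown, then observing $Y$ and knowing $c_{XY}$ and $c_Y$ do not improve robust growth. When that drift is known the conclusion is different \cite{BIMT}.

The reduction to the averaged covariance $A$ does not hold in general. For $\phi\in\Dcal$ the number $\int_F\Gamma\phi\,d\mu$ depends only on $A$, but the set $\Dcal$ depends on all of $a$. A $K$-modification preserves $A$ and may change $\Dcal$. Under the hypotheses of Corollary~\ref{cor:rec} this is harmless, because compactly supported $\phi$ suffice. In Section~\ref{ex:A} we have $\sup_K\lambda_{\Pi_K}<\lambda_{\Pi_0}=\infty$.

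\subsection{Optimality of $\hat\theta$}

In \cite[Section~3]{IKLT} the ergodic property is applied to $\Gamma\phi$ under the hypothesis $\int_E|\int_D\Gamma\phi\,p\,dy|\,dx<\infty$. For $d=1$ this is the same as $\Gamma\phi\in L^1(\mu)$, because the sign of $\Gamma\phi$ does not depend on $y$. For $d\ge2$ it is weaker, and this is why \eqref{eq:hess} is needed.

Even if \eqref{eq:hess} fails, $\hat\theta$ earns $\lambda$ in every model with finite optimal growth. Restrictions of this kind appear in \cite{IL,BIMT}. To be precise, let Assumption~\ref{ass:reg} hold with $\lambda<\infty$. Suppose that under $\P\in\Pi_0$ the drift of $X$ is $c_X(Z_t)\alpha_t$, where
\[
\bar\alpha^2:=\limsup_{T\to\infty}\frac1T\int_0^T\alpha_t^\top c_X(Z_t)\alpha_t\,dt<\infty\quad\text{a.s.}
\]
Let $\phi\in\Dcal$ and $\delta=\|\nabla\phi-\nabla\hat\phi\|_A$. The Cauchy--Schwarz inequality, the ergodic property and the strong law for martingales give
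\[
\limsup_{T\to\infty}T^{-1}|\log V_T^{\hat\theta}-\log V_T^\phi|\le\delta(\bar\alpha+\|\nabla\hat\phi\|_A+\delta)\quad\text{a.s.}
\]
Now $T^{-1}\log V_T^\phi\to\lambda-\delta^2/2$ in probability, and $\delta$ can be made arbitrarily small. Hence $g(\hat\theta;\P)=\lambda$.

\section{Examples}\label{sec:ex}

\subsection{Unbounded stochastic variance}

Let $E=\R$, $D=(0,\infty)$, $c_X(x,y)=y$, and
\[
p(x,y)\propto y^{-\nu-3/2}e^{-(1+x^2)/(2y)},\qquad\nu>1.
\]
Under $\mu$, the factor $Y$ is inverse gamma and $X$ is conditionally centered normal with variance $Y$. Let $c_{XY}$ and $c_Y$ be any locally Lipschitz functions that make $c$ positive definite. Then $A\propto(1+x^2)^{1/2-\nu}$, and Corollary~\ref{cor:rec}(a) applies with $\hat\phi=\frac12\log A$. Condition \eqref{eq:hess} holds. For every class between $\Pst$ and $\Pi_0$, an optimal strategy and the value are therefore
\[
\hat\theta_t=-\Big(\nu-\frac12\Big)\frac{X_t}{1+X_t^2},\qquad\lambda=\frac{2\nu-1}{8(2\nu+1)}.
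\]

\subsection{No optimal functionally generated portfolio}\label{ex:fail}

Let $E=\R^2$ and $D=(-1,1)$. Take $p=p_X(x)p_Y(y)$ with probability densities $p_X\propto(1+|x|^2)^{-3/2}$ and $p_Y\propto(1-y^2)^2$. Let $k:\R^2\to[2,4]$ be smooth, with $k(x)=3+\sin\log\log|x|$ for $|x|\ge e$. Set
\[
c_X(x,y)=\frac1{p_X(x)}\begin{bmatrix}k(x)+y&0\\0&k(x)-y\end{bmatrix},\qquad c_{XY}=0,\qquad c_Y=1.
\]
Then $A=kI_2$ and $\div_xa=p_Y\nabla k$. Write $x=e^t(\cos\omega,\sin\omega)$ and $f(t)=3+\sin\log t$. For $t\ge1$ we have $dx=e^{2t}\,dt\,d\omega$ and
\[
|\nabla k|^2=e^{-2t}(f')^2,\qquad\Delta k=e^{-2t}f'',\qquad(\partial_1^2-\partial_2^2)k=e^{-2t}(f''-2f')\cos2\omega.
\]
Here $f'=t^{-1}\cos\log t$ and $f''=O(t^{-2})$. So $|\nabla k|^2$ and $\Delta k$ are integrable on $\R^2$, but $(\partial_1^2-\partial_2^2)k$ is not.

All hypotheses of \cite[Theorem~5.1]{IKLT} hold. The inputs are smooth and $D$ is bounded and convex. We check the six items of \cite[Assumption~4.1]{IKLT}.
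\begin{enumerate}
\item The coefficient $c_Y$ is constant.
\item For fixed $x$, $c_Yp$ is the square of a positive concave function of $y$.
\item For fixed $x$ the integrand in that item is bounded in $y$, because $c_X$ is bounded in $y$, while $\div_xa/p$ and $\nabla_x\log p$ do not depend on $y$.
\item The Fisher information is at most $\frac14\int|\nabla k|^2+\frac14\int(p_Y')^2/p_Y<\infty$.
\item The function $\div_x\div_xa=p_Y\Delta k$ is integrable.
\item Logarithmic cutoffs work on $\R^2$, since $A$ is bounded. Cutoffs of width $1/n$ work on $D$, since $p_Y$ vanishes quadratically at $\pm1$.
\end{enumerate}

Corollary~\ref{cor:rec}(a) also applies. It gives $\hat\phi=\frac12\log k$, which is the optimizer of \cite{IKLT}, and $\lambda=\frac18\int|\nabla k|^2/k\in(0,\infty)$. However,
\[
\Tr(a\nabla^2\hat\phi)=p_Y(y)\Big(\frac12\Delta k+\frac y{2k}(\partial_1^2-\partial_2^2)k+O(|\nabla k|^2)\Big)
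\]
is not integrable on $F$. By Theorem~\ref{thm:main}(iv), $g(\hat\theta;\P)=-\infty$ for some $\P\in\Pst\subset\Pi_K$. So the assertion of \cite[Theorem~5.1]{IKLT} that $g(\hat\theta;\P)=\lambda$ throughout $\Pi_K$ fails for these inputs.

\subsection{The averaged covariance does not determine the value}\label{ex:A}

Let $E=\R^3\setminus\{0\}$ and $D=(0,1)$. Let $p$ be any smooth positive density that does not depend on $y$. Fix $\psi\in C_c^\infty(E)$, write $r=|x|$ and $P=xx^\top/r^2$, and define
\[
a^0=e^{2\psi}I_3,\qquad a^1=2e^{2\psi}\big(yP+(1-y)(I_3-P)\big).
\]
Both average to $A=e^{2\psi}I_3$. Below we put $c_X=a/p$, and Assumption~\ref{ass:reg} holds in each case.

For $a=a^0$, the function $\phi=-\frac12\log r$ gives $p\,\Gamma\phi=-e^{2\psi}/(8r^2)$. This is negative and not integrable, so $\lambda=\infty$.

Now let $a=\eta a^0+(1-\eta)a^1$, where $\eta\in C_c^\infty(E)$ and $0\le\eta\le1$. We claim that $\lambda=\frac12\|\nabla\psi\|_A^2$. The choice $\phi=\psi$ gives this value. For the upper bound, take $R$ with $\supp\eta\subset\{r<R\}$ and set $F_R=\{(x,y)\in F:1-y<R^2/r^2\}$. With $t=\min(1,R^2/r^2)$,
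\[
A_R:=\int_D1_{F_R}\,a\,dy=e^{2\psi}\big((2t-t^2)P+t^2(I_3-P)\big).
\]
For radial functions $f_1,f_2$ we have $\div(f_1P+f_2(I_3-P))=(f_1'+2(f_1-f_2)/r)\,x/r$. This vanishes for $f_1=2t-t^2$ and $f_2=t^2$, so $\div A_R=2A_R\nabla\psi$. For $\phi\in\Dcal$ and $\varphi\in C_c^\infty(E)$, integrating by parts and completing the square gives
\[
-\int_{F_R}\varphi^2\,\Gamma\phi\,d\mu\le\frac12\int_E(\varphi\nabla\psi+\nabla\varphi)^\top A_R\,(\varphi\nabla\psi+\nabla\varphi).
\]
Take standard radial cutoffs $\varphi_n$, equal to $1$ for $1/n\le r\le n$ and supported in $1/(2n)\le r\le2n$. Since $r^2(2t-t^2)\le\min(r^2,2R^2)$, we have $\int_E\nabla\varphi_n^\top A_R\nabla\varphi_n=O(1/n)$. Let $n\to\infty$ and then $R\to\infty$. As $A_R\le A$, the claim follows.

Thus $a^0$ and $a^1$ have the same $A$ and $p$, but the first has infinite value and the second has finite value. Moreover, if $\eta=1$ on $K$, then $a/p$ is a $K$-modification of $a^0/p$. For the input $c_X=a^0/p$, Theorem~\ref{thm:main} therefore gives
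\[
\lambda_{\Pi_K}\le\tfrac12\|\nabla\psi\|_A^2<\infty=\lambda_{\Pi_0}\qquad\text{for every compact }K\subset E.
\]

\appendix

\section{Stationary diffusions with a prescribed density}\label{app:diff}

The first part of the next lemma is a form of the recurrence criterion of Gim \& Trutnau \cite{GiT}, which is also used in \cite{IKLT}. The estimate \eqref{eq:KV} is of the type introduced by Kipnis \& Varadhan \cite{KV}. For locally bounded drifts there is a short direct proof.

\begin{lem}\label{lem:erg}
Let $G\subset\R^N$ be connected and open. Let $\Sigma:G\to\mathbb S^N_{++}$ and $q:G\to(0,\infty)$ be locally Lipschitz, with $\int_Gq=1$. Let $J$ be a locally bounded vector field with $\div J=0$ in distributions. Suppose that $\zeta_k\in C_c^\infty(G)$ satisfy $0\le\zeta_k\le1$, $\zeta_k\to1$ pointwise and
\begin{equation}\label{eq:crit}
\int_G\nabla\zeta_k^\top\Sigma\nabla\zeta_k\,q+\int_G|J^\top\nabla\zeta_k|\to0.
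\end{equation}
Then the diffusion $U$ on $G$ with covariance $\Sigma$ and drift $(\frac12\div(q\Sigma)+J)/q$ does not explode. Started with density $q$, it is stationary and ergodic. If $f=\div H$, with $f$ and $H$ bounded and compactly supported in $G$, then the stationary process satisfies
\begin{equation}\label{eq:KV}
\E\Big|\frac1T\int_0^T\frac fq(U_t)\,dt\Big|\le\frac{5v}{\sqrt T},\qquad\text{where }v^2=\int_G\frac{H^\top\Sigma^{-1}H}q.
\end{equation}
\end{lem}

\begin{proof}
Take any locally bounded Borel version of the drift. Since $\Sigma$ is continuous and positive definite, the martingale problem is well posed up to an explosion time $\mathfrak e$ \cite[Chapter~1]{P}. The generator is $\Lcal u=(2q)^{-1}\div(q\Sigma\nabla u)+J^\top\nabla u/q$. For $\kappa>0$ and bounded Borel $h$ put
\[
u(z)=\E_z\int_0^{\mathfrak e}e^{-\kappa t}h(U_t)\,dt.
\]
Then $u$ is bounded, belongs to $W^{2,r}_\loc(G)$ for all $r<\infty$, and solves $\kappa u-\Lcal u=h$ a.e. This follows by solving the Dirichlet problem on smooth subdomains \cite[Theorem~9.15]{GT}, applying the It\^o--Krylov formula \cite[Section~2.10]{Kr}, and passing to the limit with the interior estimate \cite[Theorem~9.11]{GT}. In particular $u\in C^1(G)$, and $\Lcal u$ is bounded.

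Integration by parts and $\div J=0$ give
\begin{align*}
-\int\zeta_k^2u\,\Lcal u\,q&=\frac12\int\zeta_k^2\,\nabla u^\top\Sigma\nabla u\,q+\int\zeta_ku\,\nabla\zeta_k^\top\Sigma\nabla u\,q+\int\zeta_ku^2J^\top\nabla\zeta_k,\\
-\int\zeta_k\,\Lcal u\,q&=\frac12\int\nabla\zeta_k^\top\Sigma\nabla u\,q+\int u\,J^\top\nabla\zeta_k.
\end{align*}
The first identity, \eqref{eq:crit}, the Cauchy--Schwarz inequality and Fatou's lemma show that $e(u):=\int\nabla u^\top\Sigma\nabla u\,q$ is finite. Letting $k\to\infty$ in both identities now yields
\begin{equation}\label{eq:res}
\kappa\int u^2q+\frac12e(u)=\int uhq,\qquad\kappa\int uq=\int hq.
\end{equation}
For $h=1$ we have $\kappa u\le1$, so the second identity forces $\kappa u\equiv1$. Hence there is no explosion. For bounded continuous $h$, the same identity and uniqueness of Laplace transforms show that $q$ is invariant. If a bounded $h$ is a.e.\ invariant under the semigroup, then $\kappa u=h$ a.e. The first identity then gives $e(u)=0$, so $h$ is a.e.\ constant. This is equivalent to ergodicity \cite[Section~3.2]{DZ}.

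Finally take $h=f/q$ and $\kappa=1/T$. Then $\int uhq=-\int H^\top\nabla u\le v\sqrt{e(u)}$. So \eqref{eq:res} gives $e(u)\le4v^2$ and $\int u^2q\le Tv^2/2$. By the It\^o--Krylov formula,
\[
\int_0^Th(U_t)\,dt=\frac1T\int_0^Tu(U_t)\,dt+u(U_0)-u(U_T)+N_T,
\]
where $N$ is a martingale with $\E N_T^2=Te(u)$. The $L^2$ norm of the right side is at most $(3/\sqrt2+2)v\sqrt T\le5v\sqrt T$.
\end{proof}

We now add the hidden factor. Call $(\chi_n)_{n\ge1}\subset C_c^\infty(F)$ an \emph{exhaustion} if $0\le\chi_n\le1$, if $\chi_{n+1}=1$ on $\supp\chi_n$, and if each compact subset of $F$ lies in $\{\chi_n=1\}$ for large $n$. Put $\chi_0=0$.

Let $\sigma(s)=1/(1+e^{-s})$, and note that $0<\sigma'\le\sigma\le e^s$ and $|\sigma''|\le\sigma'$. For an increasing sequence $s_n\ge n$ put $\sigma_n(s)=\sigma(s-s_n)$ and $\tau_n=\sigma_n-\sigma_{n+1}$. Then
\begin{equation}\label{eq:tau}
0\le\tau_n(s)\le\min(1,e^{s-s_n}),\qquad|\tau_n'(s)|\le e^{s-s_n}.
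\end{equation}

\begin{lem}[Hidden factor]\label{lem:lift}
Let $(\chi_n)$ be an exhaustion. Let $j_n:F\to\R^{d+m}$ and $r_n:F\to\R$ be bounded Borel functions with compact support such that
\[
\div j_n=-r_n,\qquad\sum_n\|r_n\|_{L^1(F)}<\infty,\qquad\chi_{n+1}=1\text{ on }\supp j_n.
\]
There are numbers $\underline s_n\ge n$ with the following property. For every increasing sequence $s_n\ge\underline s_n$, Lemma~\ref{lem:erg} applies on $G=F\times\R$ with $\Sigma=\diag(c,1)$ and
\begin{equation}\label{eq:qJ}
\begin{split}
q(z,s)&=p(z)\sum_{n\ge1}\sigma_n'(s)(\chi_n-\chi_{n-1})(z)=p(z)\sum_{n\ge1}\tau_n'(s)\chi_n(z),\\
J(z,s)&=\sum_{n\ge1}\big(\tau_n'(s)j_n(z),\ \tau_n(s)r_n(z)\big).
\end{split}
\end{equation}
If $(Z,S)$ is the resulting stationary diffusion, then the law of $Z$ belongs to $\Pst$.
\end{lem}

\begin{proof}
Set $\underline s_n=n+\log C_n$, where
\[
C_n=1+\|j_n\|_\infty+\|r_n\|_\infty+\max_{k\le n}\int_F\big(\nabla\chi_k^\top c\nabla\chi_k\,p+|j_n^\top\nabla\chi_k|\big).
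\]
The first series for $q$ is locally finite, and the second follows by summation by parts. So $q$ is positive and locally Lipschitz, and $\int_\R q(z,s)\,ds=p(z)$. By \eqref{eq:tau}, the series for $J$ converges locally uniformly. Each of its terms has divergence $-\tau_n'r_n+\tau_n'r_n=0$.

Choose $\omega_k\in C_c^\infty((-k-1,k+1))$ with $1_{[-k,k]}\le\omega_k\le1$ and $|\omega_k'|\le2$. Let $\zeta_k(z,s)=\chi_{2k}(z)\omega_k(s)$. Where $\nabla\chi_{2k}\ne0$ we have $\chi_{2k}<1$, so $\chi_n$ and $j_n$ vanish there for all $n<2k$. The $z$-derivatives of $\zeta_k$ therefore contribute to \eqref{eq:crit} at most
\[
\sum_{n\ge2k}C_n\int_{-\infty}^{k+1}e^{s-s_n}\,ds\le e^{k+1}\sum_{n\ge2k}e^{-n}\to0.
\]
The $s$-derivative contributes at most
\[
4\int_{\{|s|\ge k\}}q+2\sum_n\|r_n\|_{L^1(F)}\int_{k\le|s|\le k+1}\tau_n(s)\,ds.
\]
This tends to zero by dominated convergence, since $0\le\tau_n\le1$ and $\tau_n(s)\to0$ as $|s|\to\infty$. So \eqref{eq:crit} holds.

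The process $Z$ is a function of the stationary ergodic process $(Z,S)$. It is therefore stationary and ergodic, and its marginal density is $p$. By Stricker's theorem it remains a semimartingale in its own filtration, with the same covariation.
\end{proof}

\section{Two analytic lemmas}\label{app:an}

Both lemmas are variants of classical facts, stated with the parameter dependence that we need.

\begin{lem}[Divergence equation]\label{lem:div}
Let $O\subset\R^N$ be connected and open, and let $K\subset O$ be compact. There are a compact $K'\subset O$, a bounded probability density $w$ supported in $K'$, and a linear map $\Bcal$ with the following property. For each bounded Borel $f$ vanishing off $K$, the vector field $\Bcal f$ vanishes off $K'$, and
\[
\div\Bcal f=f-w\int_Of,\qquad\|\Bcal f\|_\infty\le C\|f\|_\infty.
\]
The map $\Bcal$ preserves joint measurability with respect to a parameter.
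\end{lem}

\begin{proof}
Suppose first that $f$ vanishes off a cube. Let $f_i$ be the average of $f$ over the first $i$ coordinates of the cube, extended by zero, and put $f_0=f$. The field whose $i$th component is $\int_{-\infty}^{y_i}(f_{i-1}-f_i)\,dy_i$ vanishes off the cube. Its divergence is $f-f_N$, and $f_N$ is $\int f$ times the uniform density on the cube.

In general, cover $K$ by finitely many open cubes with closures in $O$ and with connected union, and split $f$ using indicator functions. If two cubes overlap, apply the first step in each of them to a bounded density supported in their intersection. This writes the difference of their uniform densities as the divergence of a bounded field vanishing off the two cubes. Following chains of cubes, we may take for $w$ the uniform density on the first cube.
\end{proof}

Let $\rho_\eps$ be a standard even mollifier on $\R^d$, supported in the ball of radius $\eps$. A subscript $\eps$ on any other function denotes convolution with $\rho_\eps$ in the $x$-variable, after extension by zero. The next result is Friedrichs' commutator lemma, in the form of \cite[Lemma~II.1]{DL}, integrated over $y$.

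\begin{lem}[Commutator]\label{lem:comm}
Let $b:\R^d\times D\to\R$ be measurable and $C^1$ in $x$, and suppose that $\kappa(x)=\int_D|\nabla_xb(x,y)|\,dy$ belongs to $L^2(\R^d)$. For $v\in L^2(\R^d)$ put $C_\eps v=b\,\partial_iv_\eps-(b\,\partial_iv)_\eps$. Then $C_\eps v\to0$ in $L^1(\R^d\times D)$ as $\eps\to0$.
\end{lem}

\begin{proof}
By definition of the distribution $b\,\partial_iv$,
\begin{equation}\label{eq:comm}
C_\eps v(x,y)=\int\Big[\big(b(x,y)-b(x-h,y)\big)\partial_i\rho_\eps(h)+\partial_ib(x-h,y)\rho_\eps(h)\Big]v(x-h)\,dh.
\end{equation}
We have $\int_D|b(x,y)-b(x-h,y)|\,dy\le|h|\int_0^1\kappa(x-th)\,dt$. Hence $\|C_\eps v\|_{L^1}\le C\|\kappa\|_{L^2}\|v\|_{L^2}$, uniformly in $\eps$. For $v\in C_c^\infty(\R^d)$,
\[
C_\eps v(x,y)=\int\big(b(x,y)-b(x-h,y)\big)\rho_\eps(h)\,\partial_iv(x-h)\,dh,
\]
so $\|C_\eps v\|_{L^1}\le\eps\|\kappa\|_{L^2}\|\nabla v\|_{L^2}$. The general case follows by density.
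\end{proof}

\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Functionally generated portfolios}

\begin{lem}[Mixtures]\label{lem:mix}
Let $\phi_n\in C^2(E)$, $n\ge1$. There are weights $\pi_n>0$ with sum one, and a strategy $\theta^*$ that is predictable in the filtration of $X$, with the following property. Under every law for which $X$ is a semimartingale, $\theta^*$ is $X$-integrable and $V^{\theta^*}=\sum_n\pi_nV^{\phi_n}$.
\end{lem}

\begin{proof}
By pathwise stochastic integration \cite{Ka}, each $V^{\phi_n}$ has a version that is predictable in the filtration of $X$ and serves for all semimartingale laws at once. Let $K_n\subset E$ be increasing compact sets whose interiors cover $E$. By It\^o's formula there are constants $b_n\ge1$, independent of the law, such that $V_t^{\phi_n}(1+|\nabla\phi_n(X_t)|)\le b_n$ as long as $X$ has stayed in $K_n$ and $\Tr\langle X\rangle_t\le n$. Take $\pi_n\propto2^{-n}/b_n$ and
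\[
\theta_t^*=\frac{\sum_n\pi_nV_t^{\phi_n}\nabla\phi_n(X_t)}{\sum_n\pi_nV_t^{\phi_n}},
\]
with $\theta_t^*=0$ where this is undefined. Under each semimartingale law, both series a.s.\ converge absolutely and locally uniformly in $t$. By dominated convergence for stochastic integrals, $V=\sum_n\pi_nV^{\phi_n}$ solves $dV=V(\theta^*)^\top dX$ with $V_0=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fgp}]
Lemma~\ref{lem:lift}, with any exhaustion and $j_n=0$, $r_n=0$, shows that $\Pst\ne\emptyset$.

Let $\phi\in\Dcal$ and $\P\in\Pi_0$. By tightness, $(\phi(X_T)-\phi(X_0))/T\to0$ in probability. Also $T^{-1}\int_0^T\Gamma\phi(Z_t)\,dt\to\int\Gamma\phi\,d\mu$ a.s. If this integral is $-\infty$, the convergence follows by applying the ergodic property to $\max(\Gamma\phi,-k)$ and letting $k\to\infty$. Now \eqref{eq:ito} gives the stated growth rate.

Let $\phi\in C^2(E)\setminus\Dcal$ and put $h=\Gamma\phi$. Then $h$ is continuous and $\int h^+d\mu=\infty$.

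\emph{Step 1: the exhaustion.} Let $Q\subset F$ be compact and $\chi\in\Xcal_Q$. For $\chi'\in C_c^\infty(\{h>0\})$ with $0\le\chi'\le1$, the function $\chi+(1-\chi)\chi'$ lies in $\Xcal_Q$. Its integral against $h\,d\mu$ can be made arbitrarily large. Mix it, with a small weight, with an element of $\Xcal_Q$ whose positivity set is a connected neighborhood of its support. By induction we obtain an exhaustion for which each set $\{\chi_n>0\}$ is connected and
\[
m_n:=\frac{\int\chi_nh\,d\mu}{\int\chi_n\,d\mu}\ge n.
\]
We apply Lemma~\ref{lem:lift} with $j_n=0$, $r_n=0$, and with an increasing sequence $s_n\ge\underline s_n$ chosen as follows.

\emph{Step 2: the sequence $(s_n)$.} Suppose that $s_1,\dots,s_n$ have been chosen. The function
\[
q_n=p\sum_{k\le n}\sigma_k'(\chi_k-\chi_{k-1})
\]
is positive exactly on the connected open set $G_n=\{\chi_n>0\}\times\R$, and $\int(h-m_n)q_n=0$. Choose a bounded $f_n$, compactly supported in $G_n$, with $\int f_n=0$ and $\|f_n-(h-m_n)q_n\|_{L^1}\le1/n$. By Lemma~\ref{lem:div}, $f_n=\div H_n$ with $H_n$ bounded and compactly supported in $G_n$. Let $B$ be a standard Brownian motion. Choose $T_n\ge n$, and then $N_n$, such that
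\[
\frac{25}{T_n}\int_{G_n}\frac{H_n^\top\Sigma^{-1}H_n}{q_n}\le\frac1{n^2},\qquad e^{s_n-N_n/2}+\P\Big(\frac{T_n}2+\sup_{t\le T_n}B_t>\frac{N_n}2\Big)\le\frac1n.
\]
We require all later terms $s_k$, $k>n$, to satisfy
\begin{equation}\label{eq:sk}
e^{N_n-s_k}\int|h-m_n|\chi_k\,d\mu\le2^{-k}.
\end{equation}
Each $s_k$ is subject to finitely many lower bounds, so the induction continues.

\emph{Step 3: the time averages.} Let $(Z,S)$ be the resulting stationary diffusion, with density $q\ge q_n$. Write
\[
h-m_n=\frac{f_n}q+\frac{(h-m_n)q_n-f_n}q+\frac{(h-m_n)(q-q_n)}q,
\]
and average each term along the path over $[0,T_n]$. The first average has $L^1$ norm at most $1/n$ by \eqref{eq:KV}. So does the second, by stationarity. By \eqref{eq:sk}, the average of the third term multiplied by $1_{\{s\le N_n\}}$ has $L^1$ norm at most $2^{-n}$.

The process $S$ has unit volatility and drift $\frac12\partial_s\log q$. This drift is at most $\frac12$ in absolute value, because $|\sigma''|\le\sigma'$. Also $\P(S_0>N_n/2)\le e^{s_n-N_n/2}+\int(1-\chi_n)\,d\mu$. Hence
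\[
\P\Big(\sup_{t\le T_n}S_t>N_n\Big)\le\frac1n+\int(1-\chi_n)\,d\mu\to0.
\]
It follows that $T_n^{-1}\int_0^{T_n}h(Z_t)\,dt-m_n\to0$ in probability. By \eqref{eq:ito}, $T_n^{-1}\log V^\phi_{T_n}\to-\infty$ in probability. So $\theta^\phi$ has growth rate $-\infty$ under the law of $Z$.
\end{proof}

\subsection{The optimizer and the worst-case measure}

The Riesz representation step below is familiar from entropy minimization for diffusions; see \cite{CL}.

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Since $\lambda<\infty$, we have $\Gamma\phi\in L^1(\mu)$ for all $\phi\in\Dcal$. For $\phi\in\Dcal$, the identity
\[
\Gamma(\phi/2)=\tfrac12\Gamma\phi-\tfrac18\nabla\phi^\top c_X\nabla\phi
\]
shows first that $\phi/2\in\Dcal$, and then that $\|\nabla\phi\|_A<\infty$. This gives one inclusion in \eqref{eq:Dlin}, and the other is clear. In particular $\Dcal$ is a vector space containing $C_c^\infty(E)$.

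The linear functional $l(\phi)=-\frac12\int_F\Tr(c_X\nabla^2\phi)\,d\mu$ on $\Dcal$ satisfies $t\,l(\phi)-\frac12t^2\|\nabla\phi\|_A^2\le\lambda$ for all $t\in\R$. Thus $|l(\phi)|\le\sqrt{2\lambda}\,\|\nabla\phi\|_A$. By the Riesz theorem there is a field $\xi$ in the $\|\cdot\|_A$-closure of $\{\nabla\phi:\phi\in\Dcal\}$ such that
\begin{equation}\label{eq:riesz}
-\frac12\int_F\Tr(c_X\nabla^2\phi)\,d\mu=(\xi,\nabla\phi)_A\qquad\text{for all }\phi\in\Dcal.
\end{equation}
Therefore $-\int\Gamma\phi\,d\mu=\frac12\|\xi\|_A^2-\frac12\|\nabla\phi-\xi\|_A^2$ on $\Dcal$, and $\lambda=\frac12\|\xi\|_A^2$.

Convergence in $\|\cdot\|_A$ implies convergence in $L^2_\loc(E)$. Since $E$ is connected, the Poincar\'e inequality on smooth subdomains gives $\xi=\nabla\hat\phi$ for some $\hat\phi\in W^{1,2}_\loc(E)$. For $\phi\in C_c^\infty(E)$, \eqref{eq:riesz} is the weak form of \eqref{eq:EL}. Interior elliptic regularity \cite[Theorems~8.8 and 9.19]{GT} and Assumption~\ref{ass:reg}(ii) give $\hat\phi\in C^{2,\gamma}_\loc(E)$. Uniqueness holds because \eqref{eq:quad} identifies $\nabla\hat\phi$ as the limit of the gradients of any maximizing sequence.
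\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Write $\xi=\nabla\hat\phi$. For $u\in C^2(E)$ define a continuous function on $F$ by
\[
Lu=\tfrac12\Tr(c_X\nabla^2u)+\xi^\top c_X\nabla u.
\]

\emph{Step 1: if $u\in C^2(E)$, $|u|\le1$ and $(Lu)^+\in L^1(\mu)$, then $Lu\in L^1(\mu)$ and $\int Lu\,d\mu=0$.} Put $\phi=\frac12\log(u+2)$. Then
\[
\nabla u=2(u+2)\nabla\phi,\qquad\nabla^2u=2(u+2)(\nabla^2\phi+2\nabla\phi\nabla\phi^\top).
\]
Consequently
\[
\Gamma\phi=\frac{Lu}{2(u+2)}-\xi^\top c_X\nabla\phi-\frac12\nabla\phi^\top c_X\nabla\phi\le\frac12(Lu)^++\frac12\xi^\top c_X\xi,
\]
and so $\phi\in\Dcal$. By \eqref{eq:Dlin} and the formulas for $\nabla u$ and $\nabla^2u$, also $u\in\Dcal$. The claim now follows from \eqref{eq:riesz}.

\emph{Step 2: separation.} Suppose that the infimum in the lemma equals $\delta>0$. The set $\overline M(\Xcal_Q)\subset L^1(E)$ is convex. By the Hahn--Banach theorem there is $u\in L^\infty(E)$ with $|u|\le1$ such that
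\begin{equation}\label{eq:sep}
\Lambda(\chi):=\int_Fu\,M\chi\le-\delta\qquad\text{for all }\chi\in\Xcal_Q.
\end{equation}
The functional $\Lambda$ is defined and linear on all of $C_c^\infty(F)$. If $u$ were $C^2$, we would have $\Lambda(\chi)=\int\chi Lu\,d\mu$. We will replace $u$ by a smooth function and contradict Step 1.

\emph{Step 3: $u\in W^{1,2}_\loc(E)$.} Fix $\chi^0\in\Xcal_Q$. Choose a nonzero $\psi\in C_c^\infty(D)$ with $0\le\psi\le1$ such that $E\times\supp\psi$ is disjoint from $\supp\chi^0$. For $\varphi\in C_c^\infty(E)$ with $0\le\varphi\le1$ we have $\chi^0+\varphi\psi\in\Xcal_Q$, so $\Lambda(\varphi\psi)\le-\Lambda(\chi^0)$.

Given a compact $K\subset E$, fix $\varphi^0\in C_c^\infty(E)$ with $1_K\le\varphi^0\le1$. Apply the last bound to $(\varphi^0\pm\varphi)/2$, where $|\varphi|\le1_K$. This shows that $|\Lambda(\varphi\psi)|\le C_K\|\varphi\|_\infty$ for all smooth $\varphi$ supported in $K$.

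The matrix $B(x)=\int_D\psi\,a\,dy$ is positive definite and $C^1$, and $\div\div B$ is locally bounded by Assumption~\ref{ass:reg}(i). Moreover
\[
2\overline M(\varphi\psi)=\div(B\nabla\varphi)+\div\big(\varphi(\div B-2B\xi)\big).
\]
Hence, for smooth $\varphi$ supported in $K$,
\begin{equation}\label{eq:weak}
\Big|\int_Eu\div(B\nabla\varphi)\Big|\le C_K'\big(\|\varphi\|_\infty+\|\nabla\varphi\|_{L^1}\big).
\end{equation}
Let $\eta\in C_c^\infty(E)$, and take $\varphi=(\eta^2u_\eps)_\eps$ for small $\eps$. The right side of \eqref{eq:weak} is at most $C(1+\|\eta\nabla u_\eps\|_{L^2})$, with $C$ independent of $\eps$. The left side equals $|\int(B\nabla u)_\eps^\top\nabla(\eta^2u_\eps)|$. Since $u$ is bounded and $B\in C^1$, formula \eqref{eq:comm} shows that $(B\nabla u)_\eps-B\nabla u_\eps$ is bounded on $\supp\eta$, uniformly in $\eps$. Therefore
\[
\int_E\eta^2\,\nabla u_\eps^\top B\nabla u_\eps\le C\big(1+\|\eta\nabla u_\eps\|_{L^2}\big).
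\]
So $\eta\nabla u_\eps$ is bounded in $L^2$, which proves the claim.

\emph{Step 4: smoothing.} We glue local mollifications as in \cite{MS}. Let $(\eta_j)_{j\ge1}\subset C_c^\infty(E)$ be a locally finite partition of unity. Fix $j$, and put $b^{ik}=\frac12\eta_ja^{ik}$ and $b^k=\eta_j(a\xi)^k$. With summation over $i$ and $k$, we have for $\chi\in C_c^\infty(F)$ and small $\eps$
\begin{align*}
\int_F\chi\,\eta_jLu_\eps\,d\mu&=\int_F\chi\,\big[b^{ik}\partial_i(\partial_ku)_\eps+b^k\partial_ku_\eps\big],\\
\Lambda(\eta_j\chi_\eps)&=\int_F\chi\,\big[(b^{ik}\partial_i\partial_ku)_\eps+(b^k\partial_ku)_\eps\big].
\end{align*}
The coefficients $b^{ik}$ and $b^k$ satisfy the hypothesis of Lemma~\ref{lem:comm}, by Assumption~\ref{ass:reg} and $\xi\in C^1$. By Step 3, $u$ and $\partial_ku$ are square integrable near $\supp\eta_j$. So the difference of the two brackets tends to zero in $L^1(F)$. For all sufficiently small $\eps_j$ we therefore have
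\begin{equation}\label{eq:err1}
\Big|\int_F\chi\,\eta_jLu_{\eps_j}\,d\mu-\Lambda(\eta_j\chi_{\eps_j})\Big|\le2^{-j-2}\delta\qquad\text{for all }\chi\in C_c^\infty(F)\text{ with }|\chi|\le1.
\end{equation}
Also $u_\eps\to u$ in $W^{1,2}_\loc(E)$, and $A$ is locally bounded. So for small $\eps_j$ the function
\[
e_j=\nabla\eta_j^\top c_X\nabla(u_{\eps_j}-u)+(u_{\eps_j}-u)L\eta_j
\]
satisfies $\|e_j\|_{L^1(\mu)}\le2^{-j-2}\delta$.

Fix $\eps_0>0$ such that $Q'=\{(x+h,y):(x,y)\in Q,\ |h|\le\eps_0\}$ lies in $F$. Choose $\eps_j\le\eps_0$ so that both estimates hold, and so that the $\eps_j$-neighborhoods of the sets $\supp\eta_j$ form a locally finite family in $E$. Set $\tilde u=\sum_j\eta_ju_{\eps_j}$. Then $\tilde u\in C^\infty(E)$ and $|\tilde u|\le1$. Since $\sum_j\nabla\eta_j=0$ and $\sum_jL\eta_j=0$,
\[
L\tilde u=\sum_j\big(\eta_jLu_{\eps_j}+e_j\big)\quad\text{a.e.}
\]
If $\chi\in\Xcal_{Q'}$, then $\sum_j\eta_j\chi_{\eps_j}$ is a finite sum and belongs to $\Xcal_Q$. So \eqref{eq:sep} and \eqref{eq:err1} give
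\begin{equation}\label{eq:contra}
\int_F\chi\,L\tilde u\,d\mu\le\Lambda\Big(\sum_j\eta_j\chi_{\eps_j}\Big)+\frac\delta2\le-\frac\delta2\qquad\text{for all }\chi\in\Xcal_{Q'}.
\end{equation}

\emph{Step 5: contradiction.} Fix $\chi\in\Xcal_{Q'}$. Apply \eqref{eq:contra} to $\chi+(1-\chi)\chi'$, where $0\le\chi'\in C_c^\infty(\{L\tilde u>0\})$ increases to the indicator of this open set. It follows that $(L\tilde u)^+\in L^1(\mu)$. By Step 1, $L\tilde u$ is integrable with integral zero. Letting $\chi\uparrow1$ in \eqref{eq:contra} gives $0\le-\delta/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We construct the data of Lemma~\ref{lem:lift} inductively. Fix increasing compact sets whose interiors cover $F$. Let $Q_n$ be the union of the $n$th of these sets with the supports of $\chi_{n-1}$ and $j_{n-1}$, where $\chi_0=0$ and $j_0=0$. By Lemma~\ref{lem:cut} there is $\chi_n\in\Xcal_{Q_n}$ with $\|\overline M\chi_n\|_{L^1(E)}\le2^{-n}$.

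Apply Lemma~\ref{lem:div} on $D$ to $M\chi_n(x,\cdot)$, with $x$ as a parameter. This gives a bounded compactly supported field $R_n:F\to\R^m$ and a bounded compactly supported probability density $w_n$ on $D$ such that
\[
M\chi_n=\div_yR_n+r_n,\qquad r_n(x,y)=w_n(y)\overline M\chi_n(x).
\]
In particular $\|r_n\|_{L^1(F)}\le2^{-n}$. Define $j_n=(j_n^X,j_n^Y)$ by
\begin{align*}
j_n^X&=\chi_na\nabla\hat\phi-\tfrac12\div_x(\chi_na)-\tfrac12\div_y(\chi_np\,c_{XY}),\\
j_n^Y&=\tfrac12\div_x(\chi_np\,c_{XY}^\top)+R_n.
\end{align*}
This field is bounded and compactly supported. In its distributional divergence the two terms containing $c_{XY}$ cancel. Thus $\div j_n=-M\chi_n+\div_yR_n=-r_n$.

Let $(Z,S)$ be the stationary diffusion given by Lemma~\ref{lem:lift}, and let $\widehat\P\in\Pst$ be the law of $Z$. By \eqref{eq:qJ}, the drift of $X$ multiplied by $q$ equals
\[
\sum_n\tau_n'\Big(\tfrac12\div_x(\chi_na)+\tfrac12\div_y(\chi_np\,c_{XY})+j_n^X\Big)=\sum_n\tau_n'\chi_n\,a\nabla\hat\phi=q\,c_X\nabla\hat\phi.
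\]
So $X-X_0-\int_0^\cdot c_X(Z_t)\nabla\hat\phi(X_t)\,dt$ is a continuous local martingale with covariation $\int_0^\cdot c_X(Z_t)\,dt$. It is adapted to the filtration of $Z$, and hence is a local martingale in that filtration too. L\'evy's characterization now gives \eqref{eq:worst}.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
The matrix $A$ is locally bounded. It is also locally uniformly positive definite, because $a$ is continuous and positive definite. Hence
\[
\Hcal=\{\nabla\phi:\phi\in W^{1,2}_\loc(E),\ \|\nabla\phi\|_A<\infty\}
\]
is a Hilbert space. Gradients of functions in $C_c^\infty(E)$ are dense in $\Hcal$: truncate $\phi$, multiply by $\varphi_n$, and mollify.

In case (a), $\|\ell\|_A<\infty$ by hypothesis. In case (b), for $\Psi\in C_c^\infty(E;\R^d)$,
\[
2\int_F\psi_n\,\beta^\top\Psi=-\int_F\psi_n\Tr(a\nabla\Psi)-\int_F\Psi^\top c_{XY}\nabla\psi_n\,d\mu.
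\]
The last term is at most $\|\Psi\|_A(\int\nabla\psi_n^\top c_Y\nabla\psi_n\,d\mu)^{1/2}$ in absolute value. So in the limit $2\int_F\beta^\top\Psi=-\int_E\Tr(A\nabla\Psi)$. The functional $\Psi\mapsto\int_F\beta^\top\Psi$ is bounded for $\|\cdot\|_A$. It follows that $\div A$ is a function, that $\|\ell\|_A<\infty$, and that
\begin{equation}\label{eq:beta}
\int_F\beta^\top\Psi=(\ell,\Psi)_A\qquad\text{whenever }\|\Psi\|_A<\infty.
\end{equation}
In both cases $\nabla\bar\phi$ is the orthogonal projection of $\ell$ onto $\Hcal$. Put $\bar\lambda=\frac12\|\nabla\bar\phi\|_A^2$.

\emph{Lower bound.} Let $\phi\in C_c^\infty(E)$ and $\P\in\Pi_\emptyset$, with covariance $\tilde c_X$. Formula \eqref{eq:ito} holds with $\tilde c_X$ in place of $c_X$. Its integrand is bounded by $C1_{\supp\phi}\Tr\tilde c_X\in L^1(\mu)$. Therefore, almost surely,
\[
\lim_{T\to\infty}T^{-1}\log V_T^\phi=-\int_F\Gamma\phi\,d\mu=(\ell,\nabla\phi)_A-\tfrac12\|\nabla\phi\|_A^2=\bar\lambda-\tfrac12\|\nabla\phi-\nabla\bar\phi\|_A^2.
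\]
Take $\phi_n\in C_c^\infty(E)$ with $\nabla\phi_n\to\nabla\bar\phi$. We get $\lambda\ge\bar\lambda$. Lemma~\ref{lem:mix} gives a strategy $\theta^*$ with $\liminf T^{-1}\log V_T^{\theta^*}\ge\bar\lambda$ a.s.\ throughout $\Pi_\emptyset$.

\emph{Upper bound in case {\rm(a)}.} For $\phi\in\Dcal$, integration by parts gives
\[
-\int_F\varphi_n^2\,\Gamma\phi\,d\mu=(\varphi_n\ell+\nabla\varphi_n,\varphi_n\nabla\phi)_A-\tfrac12\|\varphi_n\nabla\phi\|_A^2.
\]
The left side converges to $-\int\Gamma\phi\,d\mu>-\infty$. So $\|\varphi_n\nabla\phi\|_A$ is bounded and $\nabla\phi\in\Hcal$. In the limit, $-\int\Gamma\phi\,d\mu=\bar\lambda-\frac12\|\nabla\phi-\nabla\bar\phi\|_A^2$. Thus $\lambda=\bar\lambda$ and $\nabla\hat\phi=\nabla\bar\phi$. The law $\widehat\P\in\Pst$ shows that $\lambda_\Pi\le\bar\lambda$.

\emph{Upper bound in case {\rm(b)}.} Let $J=(J_X,J_Y)\in C_c^\infty(F;\R^{d+m})$ be divergence free. Lemma~\ref{lem:erg} applies with $G=F$, $\Sigma=c$, $q=p$ and $\zeta_n=\varphi_n\psi_n$. Indeed, $c\le2\diag(c_X,c_Y)$ takes care of the first term in \eqref{eq:crit}, and the Cauchy--Schwarz inequality then takes care of the second. We obtain a law in $\Pst$ under which $X$ has drift $c_X\alpha_J$, where $\alpha_J=a^{-1}(\beta+J_X)$. By \eqref{eq:num},
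\[
\lambda_\Pi\le\frac12\inf_J\int_F\alpha_J^\top a\,\alpha_J=\frac12\int_F\alpha_*^\top a\,\alpha_*.
\]
Here $\alpha_*$ is the projection of $a^{-1}\beta$ onto the orthogonal complement of all fields $a^{-1}J_X$, in $L^2(F;\R^d)$ with weight $a$. Thus $(\alpha_*,0)$ annihilates every smooth compactly supported divergence-free field. By de Rham's theorem \cite[Chapter~I, Section~1]{T}, it is the gradient of some $\phi\in W^{1,2}_\loc(F)$. Since $D$ is connected, $\phi$ does not depend on $y$, and so $\alpha_*\in\Hcal$. By \eqref{eq:beta},
\[
\|\alpha_*\|_A^2=\int_F\beta^\top\alpha_*=(\ell,\alpha_*)_A=(\nabla\bar\phi,\alpha_*)_A.
\]
Hence $\|\alpha_*\|_A\le\|\nabla\bar\phi\|_A$ and $\lambda_\Pi\le\bar\lambda$. Finally $\bar\lambda\le\lambda\le\lambda_{\Pi_0}=\bar\lambda$ by Proposition~\ref{prop:fgp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KR}]
Take $D=(0,1)$, $c=\diag(\bar c,1)$ and $p(x,y)=\bar p(x)$. Assumption~\ref{ass:reg} holds, $A=\bar c\,\bar p$, and $\lambda=I$. By Birkhoff's theorem, the law of $X$ under any element of $\Pst$ belongs to $\overline\Pi$. So $\overline\Pi\ne\emptyset$. Formula \eqref{eq:ito} and Lemma~\ref{lem:mix} give, as before, a strategy with growth rate at least $I$ throughout $\overline\Pi$. If $I<\infty$, the law of $X$ under $\widehat\P$ has drift $\bar c\,\nabla\hat\phi$, and \eqref{eq:num} gives the matching upper bound.

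Still assuming $I<\infty$, use Lemma~\ref{lem:cut} to find an exhaustion with $\|\overline M\chi_n\|_{L^1}\to0$. Put $\varphi_n=\int_0^1\chi_n\,dy\in C_c^\infty(E)$. Then $0\le\varphi_n\le1$ and $\varphi_n\to1$. By \eqref{eq:EL},
\[
\overline M\chi_n=\tfrac12\div(A\nabla\varphi_n)+\big(\tfrac12\div A-A\nabla\hat\phi\big)^\top\nabla\varphi_n.
\]
Multiply by $\varphi_n$ and integrate. The last term drops out, again by \eqref{eq:EL}, and we get $\frac12\|\nabla\varphi_n\|_A^2\le\|\overline M\chi_n\|_{L^1}\to0$. Lemma~\ref{lem:erg}, with $G=E$, $\Sigma=\bar c$, $q=\bar p$ and $J=0$, shows that the reversible diffusion does not explode.
\end{proof}

\end{document}
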